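# Programming the infinite future of a universal predictor by a finite preamble

Claude

*Autonomous unpublished manuscript*

Call an enumerable semimeasure $M$ on $\{0,1\}^*$ *a priori* if it majorizes every enumerable semimeasure up to a constant factor. It predicts by $M(y|x)=M(xy)/M(x)$, and its future loss in a computable environment $\mu$ is governed by

$$\log_2\frac{\mu(y|x)}{M(y|x)}.$$

In [1, 2] this value is bounded, for all $y$ at once, by a conditional complexity of $\mu$, some correction terms, and a machine-dependent constant. The hope behind these bounds, expressed in [2], is that a predictor that has seen a full description of its environment makes no more errors. The bounds cannot show this. They guarantee $\mu$ a small share of the posterior and say nothing about the rest.

We show that a finite preamble controls the rest, for the whole infinite future. There are strings $s_k$, $k\ge2$, such that the following holds for every self-delimiting program $p$ of a computable measure $\mu$.

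- For one suitably chosen a priori semimeasure, $M(y|s_kp)\ge(1-2^{-k})\mu(y)$ for $y$ of all lengths (Theorem 2).
- For every a priori semimeasure, the posterior after $s_kp$ lies between two constant multiples of $\mu$, apart from a remainder of weight $O(2^{-k})$. The constants do not depend on $\mu$ or $k$. If $\mu$ is deterministic, the normalized predictor has total error $O(2^{-k})$ (Theorem 3).

Both statements follow from a general fixed-point property (Theorem 1). For the chosen semimeasure, this property also gives posterior bounds with an arbitrarily small additive term after a preamble (Theorem 4). It further gives a training history, with imposed actions, after which AIXI can be instructed to act almost optimally, whatever its prior (Theorem 5). The preambles are extremely long, and Lemma 1 shows that this is unavoidable.

The closest earlier results concern a finite horizon. Genewein et al. [3, Appendix E] argue that a prompt can bring Solomonoff's forecast of a fixed number of bits close to a computable target, and they ask whether one short prompt can serve all output lengths. Hou [4] bounds the lengths of finite-horizon prompts. In our proof a bounded ratio improves after each failure. Arguments of this kind appear in [4] and [5], and the preambles resemble the locking sequences of [6]. The additional difficulty here is that an infinite task never ends, so there is no natural moment to start another attempt.

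We write $KP$ for prefix complexity, $\ell(x)$ for length, and $\Lambda$ for the empty string. Put $B(n)=\max\{m\mid KP(m)\le n\}$.

A *flow* is a nonnegative function on strings with $\rho(z)\ge\rho(z0)+\rho(z1)$. Its *mass* is $\rho(\Lambda)$, so a semimeasure is a flow of mass at most 1. A flow is *finite* if its values are rational and only finitely many are nonzero. Every enumerable flow is the limit of a computable nondecreasing sequence of finite flows. The flow $[x]\rho$ equals $\rho(\Lambda)$ on the prefixes of $x$, equals $\rho(y)$ on $xy$, and vanishes elsewhere.

The *join* of two flows is the least flow that majorizes both:

$$(\rho\vee\rho')(z)=\sup_F\sum_{v\in F}\max\{\rho(v),\rho'(v)\}.$$

Here $F$ ranges over finite prefix-free sets of prolongations of $z$, and $z$ counts as its own prolongation. The join is at most $\rho+\rho'$, commutes with nondecreasing limits, and is computable on finite flows. Its value at $z$ depends only on values at prolongations of $z$. Joins of countable families are defined in the same way.

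The proofs in [1, 2] build a semimeasure $\Phi(M)$ from $M$ and then use $M\ge c\,\Phi(M)$, with some small $c>0$. We want $c$ close to 1.

**Definition 1.** A mapping $\Phi$ from semimeasures to semimeasures is an *effective operator* if

1. $\rho_t\uparrow\rho$ implies $\Phi(\rho_t)\uparrow\Phi(\rho)$ (in particular, $\Phi$ is monotone);
2. some program, given a finite semimeasure $\rho$, enumerates $\Phi(\rho)$ from below.

It is *homogeneous* if $\Phi(c\rho)=c\,\Phi(\rho)$ for $0<c\le1$.

**Theorem 1.** *There is an a priori semimeasure $M$ with the following property. For every effective operator $\Phi$ and every $k\ge2$ there is a string $s$ such that, with $\theta=1-2^{-k}$ and $M_s=M(\cdot|s)$,*

$$M_s\ge\theta\,\Phi(\theta M_s).$$

*If $\Phi$ is homogeneous, then $M_s\ge\theta\,\Phi(M_s)$. For fixed $\Phi$ one can take $\ell(s)\le B(k+O(\log k))$.*

**Proof.** The plan is to start from any a priori semimeasure $M_0$ and enlarge it on the prolongations of a string $s$ until the required inequality holds. We have a limited budget for this. If the budget is exceeded, a noticeable part of $M_0$ has gone where our own flow has not. At that moment our flow has reached only a finite depth, so we can move the whole budget deeper and try again. The part of $M_0$ that went elsewhere cannot follow, and so some attempt succeeds.

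A *job* is a number $j=\langle e,k\rangle$ (Cantor pairing), where $k\ge2$ and $e$ is a program. The program is supposed to compute finite semimeasures $\Phi_t(\rho)\uparrow\Phi(\rho)$ for each finite semimeasure $\rho$. A *trial* of the job has a string $s$ as its *origin* and a rational $w>0$ as its *weight*.

Put $A(z)=M_0(sz)/w$, and compute finite flows $A_t\uparrow A$. Let $T_0$ equal $\theta$ at $\Lambda$ and zero elsewhere. At step $t=0,1,\dots$ the trial computes

$$\rho_t=A_t\vee T_t .$$

If $\rho_t(\Lambda)\le1$, it puts

$$T_{t+1}=T_t\vee\theta\Phi_t(\rho_0)\vee\dots\vee\theta\Phi_t(\rho_t).$$

If $e$ describes an effective operator, induction gives $T_{t+1}\le T_0\vee\theta\Phi(\rho_t)$, so every $T_t$ has mass exactly $\theta$. For other programs the computation of $T_{t+1}$ may diverge or give a larger mass. Such a trial simply keeps $T_t$ forever.

If $\rho_t(\Lambda)>1$, the trial *fails* and stops. Choose $n$ greater than the length of every string on which $\rho_t$ is positive. On strings of length at most $n$ define a probability measure $P$ by

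$$P(\Lambda)=1,\qquad P(z1)=T_t(z1)/\theta,\qquad P(z0)=P(z)-P(z1).$$

Induction on length gives $\theta P\ge T_t$. For each $v$ of length $n$ with $P(v)>0$, start a *successor* trial of the same job, with origin $sv$ and weight $wP(v)$.

It remains to specify the initial trials. For each job $j$ and each natural $i$ such that $2^{-i}<M_0(0^j1)$, start a trial with origin $0^j10^i1$ and weight $2^{2-i}$. This condition is enumerable. The initial origins are pairwise incomparable, and their total weight is at most $8\sum_jM_0(0^j1)\le8$.

Run all trials in parallel. Let $\tau$ be the join of the flows $[s](wT_t)$ over all trials and all steps. It is enumerable.

We claim that $\tau(\Lambda)\le8$. At any finite stage, the flows of a trial $(s,w)$ and its descendants are majorized by $[s]\varphi$ for some flow $\varphi$ of mass at most $w$. This is clear for a trial that has not failed. For a failed trial, let $\varphi=wP$ up to length $n$, and beyond that length use the majorants of the successors, which exist by induction. Summing over the initial trials and passing to the limit proves the claim. Therefore

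$$M=(M_0\vee\tau)/9$$

is an a priori semimeasure.

Now fix a job whose program describes an effective operator. We show that one of its trials never fails. Call $r=M_0(s)/w=A(\Lambda)$ the *ratio* of a trial. The initial trial with the least $i$ has ratio at most $1/2$, since $M_0(0^j1)\le2^{1-i}$.

Suppose that a trial with ratio $r\le1/2$ fails at step $t$. The least ratio of its successors is

$$r'=\min\{A(v)/P(v)\mid \ell(v)=n,\ P(v)>0\}.$$

The function $A-r'P$ is nonnegative on strings of length $n$, and it satisfies the flow inequality because $P$ is additive. So it is a flow on strings of length at most $n$. In particular, $r'\le r\le\theta$. Consequently, the flow $\theta P+(A-r'P)$ majorizes both $T_t$ and $A_t$, and hence their join. Comparing masses, we get

$$1<\rho_t(\Lambda)\le\theta+r-r',\qquad\text{that is,}\qquad r'<r-2^{-k}.$$

Ratios are positive. So, passing each time to a successor of least ratio, we reach a trial that never fails after fewer than $2^k$ generations.

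Take any trial $(s,w)$ of this job that never fails. Put $T=\lim T_t$ and $\rho=\lim\rho_t=A\vee T$. Then $\theta\le\rho(\Lambda)\le1$. Also $T\ge\theta\Phi(\rho_t)$ for all $t$, and continuity gives

$$\rho\ge\theta\,\Phi(\rho).\tag{1}$$

No other trial puts any flow on a prolongation of $s$. Indeed, our trial has no descendants, its ancestors stopped at shorter strings, and all remaining origins are incomparable with $s$. Hence $\tau(sz)=wT(z)$ and $9M(sz)=w\rho(z)$, so $M_s=\rho/\rho(\Lambda)$. Thus $\theta M_s\le\rho\le M_s$, and (1) gives the first inequality of the theorem. If $\Phi$ is homogeneous, dividing (1) by $\rho(\Lambda)$ gives the second.

Finally, consider the initial trial with the least $i$ and its descendants. Let $g<2^k$ be the first generation containing a trial that never fails. Given $j,i,g$, we can wait until the finitely many trials of earlier generations fail, and then compute the greatest length of an origin in generation $g$. Since $i\le j+O(1)$, this number has complexity at most $k+O(\log k)$ for fixed $e$. ∎

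From now on $M$ is the semimeasure of Theorem 1. Let $U$ be a universal prefix machine. For $p$ in its domain, let $\nu_p$ be the semimeasure enumerated by the program $U(p)$, trimmed in the usual way if necessary. Then $KP(\mu)$ is the least length of a $p$ with $\nu_p=\mu$.

**Theorem 2.** *For every $k\ge2$ there is a string $s_k$ such that, for all $p$ in the domain of $U$ and all $y$,*

$$M(y|s_kp)\ge(1-2^{-k})\,\nu_p(y).$$

**Proof.** Put $\Phi(\rho)=\sum_p\rho(p)\,[p]\nu_p$. This is a semimeasure because the domain of $U$ is prefix-free. The operator is effective and homogeneous. Theorem 1 gives $M_s(py)\ge\theta M_s(p)\nu_p(y)$, and we divide by $M_s(p)$. ∎

So at any fixed accuracy, a prompt of length $KP(\mu)+O(1)$ makes this $M$ imitate $\mu$ at all output lengths. The target may also be the a priori semimeasure of any other machine.

We next see what remains true for an arbitrary a priori semimeasure $M'$, such as Solomonoff's prior for any reference machine. Its *normalized predictor* is

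$$N(b|z)=\frac{M'(zb)}{M'(z0)+M'(z1)},\qquad b\in\{0,1\}.$$

Products of these values define a probability measure $N(\cdot|z)$ on infinite continuations of $z$.

**Theorem 3.** *For every a priori semimeasure $M'$ there is a constant $C$ with the following property. Let $k\ge2$, let $\mu$ be a computable measure, and suppose that $M(\cdot|z)\ge(1-2^{-k})\mu$. (For example, take $z=s_kp$ with $\nu_p=\mu$.)*

*(a) There is a semimeasure $\sigma$ such that, for all $y$,*

$$\mu(y)/C\le M'(y|z)\le C\bigl(\mu(y)+2^{-k}\sigma(y)\bigr).$$

*(b) If $\mu$ is concentrated on one sequence $\alpha$, then*

$$\sum_{n\ge1}\bigl(1-N(\alpha_n|z\alpha_{1:n-1})\bigr)\le C^22^{-k}.$$

*(c) A sequence drawn from $N(\cdot|z)$ is Martin-Löf random for $\mu$ with probability at least $1-6C^2/k-2C\,2^{-k/2}$.*

**Proof.** The point is that a lower bound with a factor close to 1 leaves little room for anything else, and this survives multiplication by bounded factors.

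Choose $a\ge1$ with $M/a\le M'\le aM$. Put $C=2a^2$ and $m=M'(\cdot|z)$. Then $m$ and $M(\cdot|z)$ differ by a factor of at most $a^2$. Since $\mu$ is additive, $\sigma=2^k\bigl(M(\cdot|z)-\theta\mu\bigr)$ is a flow of mass 1. This proves (a).

For (b), let $y_n$ be $\alpha_{1:n}$ with its last bit inverted. By (a), the $n$th term of the sum is at most

$$m(y_n)/m(\alpha_{1:n})\le C^22^{-k}\sigma(y_n).$$

The strings $y_n$ form a prefix-free set, so $\sum_n\sigma(y_n)\le1$.

For (c), let $S$ be the set of strings $y$ that satisfy $m(y)>2C\mu(y)$ and have no proper prefix with this property. By (a),

$$\sum_{y\in S}m(y)\le2C\,2^{-k}.\tag{2}$$

We must bound the effect of normalization. Put $h(v)=m(v)/(m(v0)+m(v1))\ge1$, and let $L(y)$ be the product of $h(v)$ over the proper prefixes $v$ of $y$. Then $N(y|z)=m(y)L(y)$.

The function $u=\mu/m$ lies between 0 and $C$, and

$$\sum_bN(b|zv)\,u(vb)=u(v)h(v).$$

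Summing the expected increments of $u$ gives

$$\sum_vN(v|z)\,u(v)\bigl(h(v)-1\bigr)\le C.$$

All terms here are nonnegative. We have $h-1\ge\ln h$, and $u\ge1/(2C)$ on proper prefixes of elements of $S$. Since $S$ is prefix-free, it follows that

$$\sum_{y\in S}N(y|z)\ln L(y)\le2C^2.$$

So the elements of $S$ with $L(y)>2^{k/2}$ have total probability at most $6C^2/k$. By (2), the other elements have total probability at most $2C\,2^{-k/2}$.

If a sequence has no prefix in $S$, then $m/\mu$ is bounded on its prefixes. So is $M'/\mu$, because $M'$ majorizes $[z]M'$ up to a constant factor. By Levin's criterion (see [7]), a sequence is Martin-Löf random for a computable $\mu$ exactly when $M'/\mu$ is bounded on its prefixes. ∎

Take $2^k>2C^2$ in (b). Then the more probable bit is correct at every step. Thus, for every reference machine, every computable sequence $\alpha$ is obtained from a prompt of length $KP(\alpha)+O(1)$ by always choosing the more probable bit.

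So far the past was a program. To treat arbitrary data we use the complexity of [1]. An enumerable set $E$ of triples $\langle p,x,e\rangle$ is *KPM-correct* if $e$ is determined by $p$ and $x$, and if $E$ is closed under prolonging $p$ and $x$. Put

$$KPM_E(e|x)=\min\{\ell(p)\mid\langle p,x,e\rangle\in E\}.$$

For a measure or a sequence we minimize over its programs. The set $E$ need not be optimal, and $M$ does not depend on it.

**Theorem 4.** *For every KPM-correct set $E$ and every $k\ge2$ there are strings $s$ and $s'$ with the following properties.*

*(a) For every computable measure $\mu$ and all $x,y$ with $\mu(x)>0$,*

$$\log_2\frac{\mu(y|x)}{M(y|sx)}\le KPM_E(\langle\mu,\ell(x)\rangle|x)+2^{1-k}.$$

*(b) For every computable sequence $\alpha$ and every prefix $xy$ of $\alpha$,*

$$-\log_2M(y|s'x)\le KPM_E(\alpha|x)+2^{1-k}.$$

**Proof.** Both parts use one form of Kraft's inequality. Suppose that any two of the pairs $(p_i,x_i)$ are incomparable in at least one coordinate. Then every semimeasure $\rho$ satisfies

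$$\sum_i2^{-\ell(p_i)}\rho(x_i)\le1.\tag{3}$$

To see this, majorize $\rho$ by a probability measure and take its product with the uniform measure. The pairs define disjoint rectangles.

For (a), let $\mu_e$ be the semimeasure enumerated by program $e$. As in [1], we estimate $\mu_e(x)$ from above through the other strings of the same length. Put

$$\mu_{e,x}(y)=\frac{\mu_e(xy)}{1-\sum_{\ell(v)=\ell(x),\,v\ne x}\mu_e(v)},$$

with $0/0=0$. These are uniformly enumerable semimeasures. If $\mu_e$ is a measure and $\mu_e(x)>0$, then $\mu_{e,x}=\mu_e(\cdot|x)$. Define

$$\Phi(\rho)=\sum_{e,x}2^{-KPM_E(\langle e,\ell(x)\rangle|x)}\,\rho(x)\,[x]\mu_{e,x}.$$

If two terms have comparable conditions and comparable shortest descriptions, they have the same $e$ and the same $\ell(x)$, so they coincide. Hence (3) shows that $\Phi(\rho)$ is a semimeasure.

For (b), let $\alpha^e$ be the finite or infinite sequence printed by $e$. Let $\delta_e$ equal 1 on its prefixes and zero elsewhere. Define $\Phi'(\rho)=\sum_eb_e\delta_e$, where

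$$b_e=\sup\{2^{-\ell(p)}\rho(x)\mid\langle p,x,e\rangle\in E,\ x\text{ is a prefix of }\alpha^e\}$$

and $\sup\emptyset=0$. Pairs $(p,x)$ belonging to different $e$ are incomparable in some coordinate, so (3) gives $\sum_eb_e\le1$.

Both operators are effective and homogeneous. Apply Theorem 1 to each, evaluate at $xy$, and keep the term of the shortest description. It remains to divide by the value at $x$ and use $-\log_2\theta\le2^{1-k}$. ∎

When the complexity in (b) is zero, that is, when $E$ recognizes $\alpha$ from $x$ without help, Theorem 3(b) applies with $z=s'x$. Every normalized universal predictor then has total future error $O(2^{-k})$, uniformly over all such $x$ and $\alpha$.

The next lemma explains the two restrictions in these results. Its second part uses the fact that a mixture inherits the loss of mass of its components. That fact separates mixtures from general a priori semimeasures in [8].

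**Lemma 1.** *(a) Any strings $s_k$ satisfying Theorem 2 have $\ell(s_k)>B(k-O(1))$ for all large $k$.*

*(b) Suppose that an a priori semimeasure $M'$ is a mixture of all enumerable semimeasures with positive weights. Then there is $c>0$ such that $\lim_nM'(10^n|x)\le1-c$ for all $x$. In particular, $M'$ cannot replace $M$ in Theorem 2.*

**Proof.** (a) Theorem 1 of [2], applied to the uniform measure, gives $M(1|z)\ge2^{-KP(\ell(z))-O(1)}$ for all $z$. Fix a program $p$ for the sequence of zeros. Theorem 2 gives $M(1|s_kp0^n)\le2^{1-k}$ for all $n$. Since $p$ is fixed, every integer $l\ge\ell(s_k)$ therefore has $KP(l)\ge k-O(1)$.

(b) Put $\nu(z)=M'(z)$ if $z$ ends in 1, and $\nu(z)=\sum_{i\ge0}M'(z0^i1)$ otherwise. This is an enumerable semimeasure, so $M'-c\nu$ is a flow for some $0<c<1$. Hence

$$M'(x10^n)-c\,\nu(x10^n)\le(1-c)M'(x1).$$

As $n\to\infty$, the value $\nu(x10^n)$ tends to zero. ∎

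Finally we turn to agents, one of the motivations for posterior bounds in [2, 9]. A lower bound on the posterior is not enough here, since the remaining weight may dictate the actions. Leike and Hutter [10] show that a bad prior can indeed make AIXI behave very poorly. The upper bound in Theorem 3(a) supplies what is missing.

Let histories be strings of pairs $ao$, where the action $a$ and the observation $o$ come from finite sets, and there are at least two observations. A flow now satisfies $\rho(z)\ge\sum_o\rho(zao)$ for every $a$. An *environment* is a flow of mass 1 with equality everywhere. We write bits as pairs by fixing one action and two observations. A *policy* maps histories to actions.

Theorems 1, 2 and 3(a) hold in this setting, with environments in place of measures. Their proofs need two changes. In the formula for the join, all elements of $F$ must follow a single policy after $z$. In the definition of $P$, the surplus is given to a fixed observation, separately for each action. All other steps use only the flow inequality and the additivity of $P$ and $\mu$.

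Each observation carries a rational reward in $[0,1]$, and we assume that some observation $o_0$ has reward 0. Fix a rational discount $0<\gamma<1$. Let $r(y)$ be the last reward in $y$, and put

$$W^\pi_\rho(z)=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_y r(y)\rho(zy),$$

where $y$ ranges over the continuations of $z$ of length $n$ that follow $\pi$. The value of $\pi$ in an environment $\mu$ is $W^\pi_\mu(\Lambda)$. AIXI with an a priori semimeasure $M'$ is any policy that maximizes $W^\pi_{M'}(z)$ at every $z$.

**Theorem 5.** *In this setting there are histories $s_k$, $k\ge2$, and, for each computable environment $\mu$ and computable policy $\pi$, a string $p$ of length at most $KP(\mu,\pi)+O(1)$, all independent of the prior, with the following property. Let AIXI with an a priori semimeasure $M'$ be given the history $s_kp$, including its actions, and then interact with $\mu$ started afresh. Let $C$ be the constant of Theorem 3(a) for $M'$.*

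*(a) Its value in $\mu$ is at least the value of $\pi$ minus $C^22^{-k}$.*

*(b) If $\mu$ pays only rewards of at least $r_0>0$, it follows $\pi$ forever with probability at least $1-C^22^{-k}/r_0$.*

**Proof.** We use the preamble to install a dogmatic environment of the kind introduced in [10]. Let $\mu'$ agree with $\mu$ as long as the actions follow $\pi$, and let it emit $o_0$ forever from the first deviation on. Let $p$ be a shortest program for $\mu'$, and take $s_k$ from Theorem 2. Put $m=M'(\cdot|s_kp)$, and let $\pi^*$ be AIXI's policy after $s_kp$.

Let $Z$ be the set of histories that follow both $\pi$ and $\pi^*$, and at which these policies choose different actions. For $z\in Z$, optimality and the lower bound in Theorem 3(a) give

$$W^{\pi^*}_m(z)\ge W^\pi_m(z)\ge W^\pi_\mu(z)/C.$$

If a nonempty continuation $y$ of $z$ follows $\pi^*$ and $r(y)>0$, then $\mu'(zy)=0$. The upper bound therefore gives $m(zy)\le C2^{-k}\sigma(zy)$. For fixed $\ell(y)$, these histories $zy$, taken over all $z\in Z$, form a prefix-free set and follow one policy. So their total $\sigma$-weight is at most 1. Hence $\sum_{z\in Z}W^{\pi^*}_m(z)\le C2^{-k}$, and

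$$\sum_{z\in Z}W^\pi_\mu(z)\le C^22^{-k}.$$

The two policies earn the same rewards until they reach $Z$, which proves (a). Under the assumption of (b) we have $W^\pi_\mu(z)\ge r_0\mu(z)$, and $\sum_{z\in Z}\mu(z)$ is the probability of ever deviating from $\pi$. ∎

A $2^{-k}$-optimal policy can be computed from $\mu$ and $k$ by search over a finite horizon. So the same imposed training history, followed by at most $KP(\mu)+O(\log k)$ bits of instruction, makes AIXI $O(2^{-k})$-optimal in any computable environment $\mu$. The prior affects only the constant in $O(2^{-k})$.

**References**

[1] The source note, on bounds for $\log_2(\mu(y|x)/M(y|x))$ and the complexity KPM (Lemmas 1–3 and Definition 1).

[2] A. Chernov, M. Hutter, J. Schmidhuber. Algorithmic complexity bounds on future prediction errors. *Information and Computation* 205, 2007. arXiv:cs/0701120.

[3] T. Genewein, L. K. Wenliang, J. Grau-Moya, A. Ruoss, L. Orseau, M. Hutter. Understanding prompt tuning and in-context learning via meta-learning. NeurIPS 2025. arXiv:2505.17010.

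[4] F. Hou. Prompt length and computability in Solomonoff prediction over a finite horizon. arXiv:2612.26171, 2026.

[5] T. Lattimore, M. Hutter, V. Gavane. Universal prediction of selected bits. ALT 2011. arXiv:1107.5531.

[6] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

[7] A. Shen, V. A. Uspensky, N. Vereshchagin. *Kolmogorov Complexity and Algorithmic Randomness*. AMS, 2017.

[8] I. Wood, P. Sunehag, M. Hutter. (Non-)equivalence of universal priors. Solomonoff 85th Memorial Conference, 2011.

[9] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[10] J. Leike, M. Hutter. Bad universal priors and notions of optimality. COLT 2015.
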